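# A Sharp Threshold for Certifying the ODE–SDE Gap by the Fokker–Planck Residual along the ODE

Claude

*Autonomous unpublished manuscript*

## Abstract

The log–Fokker–Planck residual of a learned log-density is used to control the gap between the probability-flow ODE and the reverse SDE. When its energy is taken under the law of the ODE, it can be estimated by running the ODE alone. This raises the question: *how small must that energy be to guarantee a small gap, if regularity is assumed of the model but not of the laws it produces?*

We show that the threshold is $e^{-\Theta(\sqrt d)}$. For Lipschitz scores with a growth bound on their time derivative, residual energy at most $\delta$ implies
$$W_2\big(p_t^{\rm SDE},p_t^{\rm ODE}\big)\le \sqrt\delta\,\exp\Big(C\sqrt{d+\log(1/\delta)}\Big),$$
and the same bound in total variation. Conversely, there are strongly log-concave models with residual energy $e^{-c\sqrt d}$ whose two samplers are nearly mutually singular and at Wasserstein distance at least $cd^{1/4}$. These models create mass where the ODE almost never goes. If the model is known to be normalized, a polynomially small residual suffices.

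## 1 Introduction

A score-based diffusion model can be sampled with a reverse SDE or with a probability-flow ODE. The two samplers have the same marginals when the learned log-density solves the log–Fokker–Planck equation. The residual of this equation is therefore a natural certificate of their agreement.

**Residual bounds on the gap.** Deveney et al. [5] bounded the $W_2$ gap by the Lebesgue $L^2$ residual on a bounded domain, and Chen et al. [3] extended this to conditional sampling. The constant in [5] involves norms of the SDE law and the exponential of the integrated sup norm of the ODE's divergence. For a Lipschitz drift the latter can be $e^{\Theta(d)}$.

He, Jain and Zhang [8] instead measure the residual under the law of the ODE, and state a bound for Euler schemes with a dimension-free residual constant. They assume dimension-free bounds on the scores of both sampler laws, which cannot be read off from the network.

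**A sampler that checks itself.** We ask what the residual energy of [8] certifies without those assumptions. The difficulty is that the ODE chooses the points at which it is tested. On-policy diagnostics are known to miss well-separated modes [11], and the KL bound of Albergo and Vanden-Eijnden [1] for on-policy residuals assumes an accurate normalizing constant. A Lipschitz score over a bounded time interval does not allow the ODE law to split into such modes, so one might expect a dimension-free certificate. We show that there is none, and determine the true dependence on $d$.

**Technical challenges.** The model density $e^u$ may greatly exceed the ODE density on a set, which we call the *void*. A positive residual there makes the void grow at almost no cost in energy. The divergence of a Lipschitz field can be of order $d$, so pointwise estimates allow growth at rate $d$. We must show that the true rate is $\sqrt d$. We must also attain this rate with a gradient field, while keeping the residual negligible everywhere else.

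**Our approach and proof structure.** The upper bound rests on the fact that the residual has mean oscillation of order $\sqrt d$ at every small scale. We combine this with a Calderón–Zygmund stopping argument, run along Eldan's stochastic localization [6, 7] to avoid dimensional constants. In fixed dimension, mean oscillation of the divergence was used for transport equations in [4, 10].

For the lower bound we shrink a set geometrically by successive changes of measure on Wiener space. We then realize the resulting martingales as Jacobians of a gradient flow. Converting martingales into oscillating Hessians is the laminate method; see [2]. Here the laminates move with the flow, and their directions are random.

**Main result.** Residual energy $\delta\le e^{-C\sqrt d}$ forces a gap of at most $\delta^{1/4}$. Residual energy $e^{-c\sqrt d}$ is compatible with a gap that diverges with $d$. More generally, a residual of size up to $c\sqrt d$ on the second half of the time interval can be concealed by an arbitrarily small uniform change of the score.

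**Implications.** Under Lipschitz assumptions, a polynomially small residual along the ODE guarantees nothing about the gap. It becomes a certificate when combined with a bound on the total mass of the model.

## 2 Setup

### 2.1 Reverse dynamics

We work in continuous time to isolate the effect of the residual. Time $t\in[0,T]$ runs in the sampling direction and is scaled so that $g^2=2$. Let $b$ be the negative of the forward drift, let $u$ be the learned log-density, and put $v:=b+\nabla u$. The samplers are
$$\dot Y_t=v(Y_t,t),\qquad \mathrm dX_t=(v+\nabla u)(X_t,t)\,\mathrm dt+\sqrt2\,\mathrm dW_t. \tag{2.1}$$
Both start from the standard Gaussian density $\gamma$. Their densities are $p_t^{\rm ODE}$ and $p_t^{\rm SDE}$.

We write $\mathsf H(\mu,\nu):=\|\sqrt\mu-\sqrt\nu\|_{L^2}$, so that $\mathrm{TV}\le\mathsf H$. Matrix norms are operator norms unless marked HS, and $\nu(h):=\int h\,\mathrm d\nu$.

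### 2.2 Log–Fokker–Planck residual

The residual and its energy along the ODE are
$$r:=\partial_tu+\nabla\!\cdot v+v\cdot\nabla u,\qquad R(u):=\int_0^T\|r(\cdot,t)\|_{L^2(p_t^{\rm ODE})}^2\,\mathrm dt. \tag{2.2}$$
With $q:=e^u$ and $\mathcal D:=\partial_t+v\cdot\nabla$, we have
$$\partial_tq+\nabla\!\cdot(qv)=rq,\qquad \mathcal D\log(q/p^{\rm ODE})=r. \tag{2.3}$$
We do not assume $\int q_t=1$ for $t>0$, since this integral is generally unavailable for a network.

## 3 Standing assumptions

Put $\ell(x):=\sqrt d+|x|$.

**Assumption 3.1 (Regularity of the model).** *The functions $b,u$ are smooth, $q_0=\gamma$, and for some $B\ge1$,*
$$\|\nabla b\|,\ \|\nabla^2u\|\le B,\qquad |b|,\ |\nabla u|,\ |\partial_t\nabla u|\le B\ell. \tag{3.1}$$

Unless stated otherwise, $C$ denotes constants depending only on $B$ and $T$.

**Lemma 3.2 (Poincaré inequality and tails).** *The law $p_t^{\rm ODE}$ has Poincaré constant at most $e^{4BT}$. There is $C_1=C_1(B,T)\ge1$ such that, for $\delta\in(0,1]$ and*
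$$\Lambda:=C_1\sqrt{d+\log(1/\delta)},$$
*the integral of $\ell^2\mathbf 1_{\ell>\Lambda}$ under either sampler law is at most $\delta$.*

*Proof.* The ODE law is an $e^{2BT}$-Lipschitz image of $\gamma$, which gives the first claim as in [8, Lemma A.1]. By Grönwall's inequality, $\ell(X_t)\le C(\ell(X_0)+\sup_{s\le T}|W_s|)$, and likewise for $Y_t$. Gaussian concentration gives $\mathbb P(\ell>C(\sqrt d+a))\le e^{-a^2}$. Integrate this tail. □

Set $\sigma_0:=1/(2B)$. A *local measure* at time $t$ is a probability measure
$$\nu_{z,\sigma}(\mathrm dx)\propto q_t(x)\,e^{-|x-z|^2/(2\sigma)}\,\mathrm dx,\qquad z\in\mathbb R^d,\quad 0<\sigma\le\sigma_0 .$$

**Lemma 3.3 (Mean oscillation of the residual).** *Every local measure $\nu=\nu_{z,\sigma}$ has Poincaré constant at most $1$, and*
$$\operatorname{Var}_\nu(r)+\nu(|x-z|^2)\le C\nu(\ell^2). \tag{3.2}$$

The proof is in Section A.

## 4 Main result

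**Theorem 4.1 (Certification).** *Let Assumption 3.1 hold and let $R(u)\le\delta\le1$. Then for every $t\in[0,T]$,*
$$(\mathsf H+W_2)\big(p_t^{\rm SDE},p_t^{\rm ODE}\big)\le\sqrt\delta\,\exp\Big(C\sqrt{d+\log(1/\delta)}\Big). \tag{4.1}$$
*If also $\sup_t\int e^{u(x,t)}\mathrm dx\le1+\mu$, then the left side is at most*
$$C\big(d+\log(1/\delta)\big)\big(\mu+\sqrt\delta\big)^{1/2}. \tag{4.2}$$

**Theorem 4.2 (Concealment).** *Let $T=1$, $B\ge1$ and $\eta\in(0,1]$. There are $c>0$ and $d_0$, depending only on $B$ and $\eta$, such that the following holds for $d\ge d_0$ and $n:=c\sqrt d$.*

*Let $(b,\bar u)$ satisfy Assumption 3.1, with residual $\bar r$ such that $|\bar r|\le n$ and $\bar r=0$ for $t\le1/2$. Then for every $\varepsilon>0$ there is a model $u=\bar u+a(t)+\Phi$, satisfying Assumption 3.1 with constant $4B$, such that*
$$|\Phi|+|\nabla\Phi|\le\varepsilon,\qquad\|\nabla^2\Phi\|\le\eta,\qquad R(u)\le e^{-n/2}. \tag{4.3}$$

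**Corollary 4.3 (Sharpness).** *Let $T=1$ and $b(x)=x$, the Ornstein–Uhlenbeck case. There is an absolute $c>0$ such that, for all large $d$, some $u$ satisfies Assumption 3.1 with $B=8$, has $\frac12\mathrm{Id}\preceq-\nabla^2u\preceq\frac32\mathrm{Id}$, and obeys*
$$R(u)\le e^{-c\sqrt d},\qquad W_2\big(p_1^{\rm SDE},p_1^{\rm ODE}\big)\ge cd^{1/4},\qquad \mathrm{TV}\big(p_1^{\rm SDE},p_1^{\rm ODE}\big)\ge1-e^{-c\sqrt d}.$$

**Remark 4.4 (The threshold).** The right side of (4.1) is at most $\delta^{1/4}$ once $\log(1/\delta)\ge C'\sqrt d$. With Corollary 4.3, this determines the threshold up to the constant in the exponent.

**Remark 4.5 (The role of normalization).** By (4.2), the examples cannot be normalized. The hidden mass can be very large. Apply Theorem 4.2 to $b(x)=x$ and $\bar u=\log\gamma$. The proof gives $a(1)\ge3n-1$, so for small $\varepsilon$, (2.3) yields
$$\mathrm{KL}\Big(p_1^{\rm ODE}\,\Big\|\,\frac{q_1}{\int q_1}\Big)=\log\!\int q_1-\mathbb E\!\int_0^1r(Y_t,t)\,\mathrm dt\ge n.$$
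Thus the accuracy assumption on the normalizing constant in [1] is needed even for Lipschitz drifts and nearly Gaussian targets.

**Remark 4.6 (Scope).** The examples oscillate on very fine scales, and we claim no uniform bound on their third derivatives or on $\nabla\log p^{\rm ODE}$. They show what Lipschitz assumptions can guarantee. We do not claim that training produces them.

## 5 Proof outline

Theorem 4.1 is proved in the first two steps and Theorem 4.2 in the last two.

1. **Energy estimate:** a localized mass of the void grows at rate at most $C\Lambda$.
2. **Comparison:** cutting the void out of $q$ gives an approximate solution of both sampler equations.
3. **Martingale cascade:** we build densities of mean one that equal a prescribed constant outside an event of probability $O(e^{-n})$, up to a small error.
4. **Realization:** we turn these densities into Jacobians of a gradient flow with small Hessian.

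## 6 Step I: Energy estimate for the void

Write $p=p_t^{\rm ODE}$ and define
$$\omega:=(1-p/q)_+^2,\qquad K:=(1-\omega)\big(r^2+\ell^2\mathbf 1_{\ell>\Lambda}\big),\qquad \mathcal R(t):=\int Kq\,\mathrm dx .$$
We have $\min(p/q,1)\le1-\omega\le2p/q$. Hence (2.3) and Lemma 3.2 give
$$(1-\omega)q\le2p,\qquad\int_0^T\mathcal R\,\mathrm dt\le C\delta,\qquad|\mathcal D\omega|\le2\sqrt\omega\,(1-\omega)|r|. \tag{6.1}$$

### 6.1 The residual inside the void

**Proposition 6.1 (Stopping estimate).** *If $\nu$ is a local measure with $\nu(\omega)\le1/2$, then*
$$\nu(\ell^2)\le C\big(\Lambda^2+\nu(K)\big),\qquad \nu(r^2)\le C\big(\Lambda^2\nu(\omega)+\nu(K)\big). \tag{6.2}$$

*Proof.* Multiply $\nu(h)^2\le2h^2+2(h-\nu(h))^2$ by $1-\omega$ and integrate. This gives
$$\nu(h^2)\le4\nu\big((1-\omega)h^2\big)+5\operatorname{Var}_\nu(h).$$
Taking $h=\ell$, whose variance is at most $1$, proves the first bound. Taking $h=r$ and using (3.2) gives
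$$\nu(r^2)\le C\big(\Lambda^2+\nu(K)\big). \tag{6.3}$$

To gain the factor $\nu(\omega)$, draw $\Xi\sim\nu=\nu_{z,\sigma}$ and observe $O_s=s\Xi+W'_s$, where $W'$ is an independent Brownian motion. The conditional law of $\Xi$ at time $s$ is
$$\nu_s(\mathrm dx)\propto e^{O_s\cdot x-s|x|^2/2}\,\nu(\mathrm dx).$$
This is a local measure of scale $(\sigma^{-1}+s)^{-1}$. The martingale $\nu_s(\omega)$ is continuous, and it converges to $\omega(\Xi)$ because $O_s/s\to\Xi$.

Let $\tau$ be its hitting time of $1/2$. Then $\mathbb P(\tau<\infty)\le2\nu(\omega)$. On $\{\tau=\infty\}$ we have $\omega(\Xi)\le1/2$, so $r^2(\Xi)\le2K(\Xi)$. On $\{\tau<\infty\}$ we apply (6.3) to $\nu_\tau$. Optional stopping gives
$$\nu(r^2)\le2\nu(K)+\mathbb E\big[\nu_\tau(r^2);\tau<\infty\big]\le C\nu(K)+C\Lambda^2\,\mathbb P(\tau<\infty).\qquad\square$$

### 6.2 Energy inequality

Let $\varphi$ be the density of $\mathcal N(0,\sigma_0\mathrm{Id})$. In the rest of Steps I and II,
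$$\nu:=\nu_{z,\sigma_0},\qquad Q(z,t):=(q_t*\varphi)(z),\qquad m(z,t):=\nu(\omega).$$
Since $Q\,\nu(h)=(hq)*\varphi$, we have
$$\int Q\,\nu(K)\,\mathrm dz=\mathcal R,\qquad\int Q(1-m)\,\mathrm dz\le2. \tag{6.4}$$

Fix a smooth function $G$ with $G(m)=m$ on $[0,\frac14]$, $G\ge\frac14$ on $[\frac14,\frac12]$, and $G(m)=1-m$ on $[\frac12,1]$. Define
$$\mathcal E(t):=\int Q\,G(m)\,\mathrm dz .$$
This counts the void only where it lies close to mass carried by the ODE. It is bounded by (6.4), even if $q$ has infinite mass, and $\mathcal E(0)=0$.

**Proposition 6.2 (Growth of the void).** *For all $t$, $\mathcal E(t)\le C\delta e^{C\Lambda}$.*

*Proof.* Convolve the equations for $q$ and $\omega q$ with $\varphi$. This is legitimate because $q(x)\varphi(x-z)$ has Gaussian decay in $x$, while $r$ and $v$ grow polynomially. We obtain
$$\partial_tQ+\nabla\!\cdot(Q\nu(v))=Q\nu(r),\qquad\partial_t(Qm)+\nabla\!\cdot(Q\nu(\omega v))=Q\nu(\omega r+\mathcal D\omega).$$
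By the chain rule, $\partial_t(QG(m))+\nabla\!\cdot\mathcal J=Q\,\Sigma$, where
$$\mathcal J=Q\big[(G-mG')\nu(v)+G'\nu(\omega v)\big],$$
$$\Sigma=G''\,\nabla m\cdot\operatorname{Cov}_\nu(\omega,v)+(G-mG')\nu(r)+G'\nu(\omega r+\mathcal D\omega).$$
Here $\nabla m=\sigma_0^{-1}\operatorname{Cov}_\nu(\omega,x)$. The Poincaré inequality, applied in each unit direction, gives
$$|\nabla m|+|\operatorname{Cov}_\nu(\omega,v)|\le C. \tag{6.5}$$

We bound $\Sigma$ using (6.1) and (6.2).

- If $m\le\frac14$, then $\Sigma=\nu(\omega r+\mathcal D\omega)\le\Lambda m+\Lambda^{-1}\nu(r^2)+m+\nu(K)$.
- If $\frac14\le m\le\frac12$, then $\Sigma\le C(1+\nu(|r|))\le C(\Lambda+\Lambda^{-1}\nu(r^2))$.
- If $m\ge\frac12$, then $\Sigma=\nu((1-\omega)r-\mathcal D\omega)\le2(1-m)+2\nu(K)$.

In every case $\Sigma\le C(\Lambda G(m)+\nu(K))$.

The flux is integrable in $(z,t)$. Indeed $|\mathcal J|\le C(p\ell)*\varphi$ where $m\ge\frac12$, and $|\mathcal J|\le CQ(\Lambda^2(1-m)+\nu(K))$ elsewhere. Integration against expanding cutoffs therefore gives
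$$\mathcal E(t)\le C\Lambda\int_0^t\mathcal E+C\int_0^t\mathcal R .$$
Grönwall's inequality and (6.1) finish the proof. □

## 7 Step II: Comparison of the samplers and $W_2$ bound

### 7.1 A common approximate solution

Let $\Theta$ be the fourth power of a smooth $[0,1]$-valued function that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,1]$. Then $\Theta'^2+\Theta''^2\le C\Theta$. Set
$$\chi:=\varphi*\Theta(m),\qquad\hat q:=\chi q.$$
We have $\hat q_0=\gamma$, and $\int\hat q_t\le4$ by (6.4).

The generators of the ODE and the SDE are $\mathcal G_\lambda=(v+\lambda\nabla u)\cdot\nabla+\lambda\Delta$, with $\lambda=0$ and $\lambda=1$ respectively. By (2.3),
$$\partial_t\hat q-\mathcal G_\lambda^*\hat q=qS_\lambda,\qquad S_\lambda:=\chi r+\partial_t\chi+(v-\lambda\nabla u)\cdot\nabla\chi-\lambda\Delta\chi. \tag{7.1}$$

**Proposition 7.1 (Source bound).** *With the convention $0/0=0$,*
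$$\int qS_\lambda^2/\chi\,\mathrm dx\le C(\Lambda^2\mathcal E+\mathcal R).$$

*Proof.* We have $S_\lambda(x)=\int\varphi(x-z)F(x,z)\,\mathrm dz$, where
$$F=\Theta\, r(x)+\Theta'\big[\partial_tm+(v-\lambda\nabla u)(x)\cdot\nabla m-\lambda\Delta m\big]-\lambda\Theta''|\nabla m|^2$$
and $m$ is evaluated at $z$. Cauchy–Schwarz gives $\int qS_\lambda^2/\chi\le\int Q\,\nu(F^2)/\Theta\,\mathrm dz$.

Differentiating the definition of $m$ gives
$$\partial_tm=\nu(\mathcal D\omega)+\operatorname{Cov}_\nu\big(\omega,\ r-\sigma_0^{-1}v\cdot(x-z)\big),\qquad\Delta m=\sigma_0^{-2}\operatorname{Cov}_\nu\big(\omega,|x-\nu(x)|^2\big).$$
Lemma 3.3 then yields $|\partial_tm|^2\le C\nu(r^2+\ell^2)$ and $|\Delta m|^2\le Cd$. Using (6.5) and (6.2),
$$\nu(F^2)/\Theta\le C\nu(r^2)\mathbf 1_{m\le1/2}+C\nu(\ell^2)\mathbf 1_{1/4\le m\le1/2}\le C\big(\Lambda^2G(m)+\nu(K)\big).$$
Integrate against $Q$. □

### 7.2 Hellinger bound

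Let $P_{s,t}$ be the transition kernel of $\mathcal G_\lambda$, and put $\mu_s:=\hat q_sP_{s,t}$. This curve joins the sampler law at time $t$ to $\hat q_t$.

For $h\in C_c^\infty$, the backward solution $P_{s,t}h$ and its gradient are bounded. Test (7.1) against this solution times an expanding cutoff. The cutoff errors vanish because $\hat q$ is integrable and the drift grows linearly. Hence $\mu_s$ is absolutely continuous in $L^1$, with $\dot\mu_s=(qS_\lambda)_sP_{s,t}$.

Cauchy–Schwarz gives $\int\dot\mu_s^2/\mu_s\le\int qS_\lambda^2/\chi$, and therefore
$$\mathsf H(\mu_0,\mu_t)\le\frac12\int_0^t\Big(\int qS_\lambda^2/\chi\,\mathrm dx\Big)^{1/2}\mathrm ds .$$
Using this for both values of $\lambda$, we find that $\mathsf H:=\mathsf H(p_t^{\rm SDE},p_t^{\rm ODE})$ satisfies
$$\mathsf H^2\le C\Big(\Lambda^2\sup_s\mathcal E(s)+\delta\Big). \tag{7.2}$$

### 7.3 Proof of Theorem 4.1

We use the following inequality of Liu [9]: if $p$ has Poincaré constant $C_P$, then $W_2^2(fp,p)\le2C_P\operatorname{Var}_p(f)$ for every probability density $fp$.

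Let $\rho=p_t^{\rm SDE}$ and $\alpha:=\int(\rho-4p)_+\le4\mathsf H^2$. Put $\rho':=\min(\rho,4p)+\alpha p$. Then
$$\operatorname{Var}_p(\rho'/p)\le\int\big(\min(\rho/p,4)-1\big)^2p\le9\mathsf H^2,$$
so $W_2^2(\rho',p)\le C\mathsf H^2$. By Lemma 3.2, moving $(\rho-4p)_+$ to $\alpha p$ costs at most $C(\Lambda^2\alpha+\delta)$. Thus
$$W_2^2(\rho,p)\le C(\Lambda^2\mathsf H^2+\delta). \tag{7.3}$$
Proposition 6.2, (7.2) and (7.3) prove (4.1).

Now suppose $\int q_t\le1+\mu$. By (2.3),
$$\int(p-q)_+\le\mathbb E\Big|\int_0^tr(Y_s,s)\,\mathrm ds\Big|\le\sqrt{T\delta}.$$
Hence $\mathcal E\le C\int\omega q\le C\int(q-p)_+\le C(\mu+\sqrt\delta)$. Inserting this into (7.2) and (7.3) proves (4.2). □

## 8 Step III: A martingale cascade

Let $\mathbb T=\mathbb R/\mathbb Z$, with Lebesgue measure.

**Proposition 8.1 (Cascade).** *There is an absolute $C_0$ such that, for all $n\ge1$ and $\iota>0$, there exist $L$ and smooth positive functions $J_k(w;\theta_1,\dots,\theta_k)$ on $[-n,9n]\times\mathbb T^k$, $0\le k\le L$, that are even in each $\theta_i$ and satisfy*
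$$J_0=1,\qquad J_k(-n;\cdot)=1,\qquad\int J_k\,\mathrm d\theta_k=J_{k-1}.$$
*Moreover, with $F_k:=\partial_w\log J_k$ and $I_k:=F_k-F_{k-1}$:*

*(i) everywhere, $|\partial_wJ_k|+|\partial_w^2J_k|\le C_0J_k$ and $|I_k|\le\iota$;*

*(ii) outside a subset of $\mathbb T^L$ of measure at most $2e^{-n}$, for all $w$,*
$$\sum_kI_k(w)^2\le C_0,\qquad\Big|F_L(w)+\frac{e^w}{1+e^w}\Big|\le\iota .$$

The proof occupies the rest of this section.

### 8.1 Shrinking a set

Let $\mathsf Q_0$ be Wiener measure on the time interval $[0,1]$. Choose an event $S_0$ with $0<\mathsf Q_0(S_0^c)<(1+e^{9n+1})^{-1}$.

Suppose we are given a finite measure $\mathsf Q_i$ equivalent to $\mathsf Q_0$ and an event $S_i$. The conditional $\mathsf Q_i$-probability of $S_i$ in the Brownian filtration is a continuous martingale. Let $\pi^i$ be this martingale stopped when its quadratic variation reaches $8$, and let $E_i$ be the event that this happens. Define
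$$\mathsf Q_{i+1}:=\big(1-\tfrac12\pi^i_1\big)\mathsf Q_i,\qquad S_{i+1}:=S_i\cup E_i .$$
Note that $\pi_1^i=0$ outside $S_{i+1}$.

Write $\alpha_i=\mathsf Q_i(S_i)$, $\beta_i=\mathsf Q_i(S_i^c)$, $M_i=\alpha_i+\beta_i$ and $x_i=\mathsf Q_i(E_i\setminus S_i)$. The $\mathsf Q_i$-integral of the unstopped quadratic variation is $\alpha_i\beta_i/M_i$. Markov's inequality and optional stopping give
$$x_i\le\tfrac18\min(\alpha_i,\beta_i),\qquad\alpha_{i+1}=\tfrac12\alpha_i+x_i,\qquad\beta_{i+1}=\beta_i-x_i .$$
Thus $\alpha_{i+1}\le\frac58\alpha_i$ and $\alpha_{i+1}/\beta_{i+1}\le\frac57\alpha_i/\beta_i$. Since $\beta_{i+1}/\beta_i\ge1-\frac18\min(1,\alpha_i/\beta_i)$, the limit $\beta:=\lim\beta_i$ is positive.

All the measures $\mathsf Q_i$ agree on $\Gamma:=(\bigcup_iS_i)^c$, which has mass $\beta$. Define $w_i$ by $M_i=\beta(1+e^{w_i})$. Then $w_0>9n+1$. Since $M_i-\beta=\frac12\sum_{k\ge i}\alpha_k\le\frac43\alpha_i$, we also have
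$$w_i-w_{i+1}\ge\log(8/5). \tag{8.1}$$

### 8.2 Interpolation

For $w\in[w_{i+1},w_i]$, take the convex combination of $\mathsf Q_i$ and $\mathsf Q_{i+1}$ with mass $\beta(1+e^w)$. Its density process with respect to $\mathsf Q_0$ is
$$Z_s(w)=\prod_i\big(1-\kappa_i(w)\pi^i_s\big).$$
Here $\kappa_i\in[0,\frac12]$ is deterministic, equals $0$ for $w\ge w_i$, and equals $\frac12$ for $w\le w_{i+1}$.

Fix a smooth probability density $\varrho$ supported in $[-1,1]$ with $\int e^x\varrho(x)\,\mathrm dx=1$. Put $\tilde Z_s(w):=\int Z_s(w+x)\varrho(x)\,\mathrm dx$. Then $\tilde Z_0(w)=\beta(1+e^w)$, and $\tilde Z_1=1$ on $\Gamma$.

By (8.1), at most six of the $\kappa_i$ vary on $[w-1,w+1]$. The other factors cancel in $\partial_w\tilde Z/\tilde Z$ and $\partial_w^2\tilde Z/\tilde Z$. Placing the derivatives on $\varrho$, we see that these ratios are bounded Lipschitz functions of at most six of the $\pi_s^i$, with absolute constants.

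Let $\mathsf P$ be the probability measure proportional to $\tilde Z_1(-n)\mathsf Q_0$, and set
$$\mathsf J_s(w):=\frac{(1+e^{-n})\,\tilde Z_s(w)}{(1+e^{w})\,\tilde Z_s(-n)},\qquad w\in[-n,9n].$$
This is a continuous $\mathsf P$-martingale with $\mathsf J_0=1$. Only finitely many $\mathsf Q_i$ are involved, so it takes values in a finite-dimensional space $\mathcal V$ of smooth functions of $w$. For a suitable absolute $C_0$, it stays in the compact convex set
$$\mathcal K:=\{J\in\mathcal V:\ J(-n)=1,\ |J'|+|J''|\le C_0J\}.$$
Elements of $\mathcal K$ satisfy $J\ge e^{-10C_0n}$. Finally, $\mathsf P(\Gamma^c)<e^{-n}$, and on $\Gamma$ we have $\partial_w\log\mathsf J_1=-e^w/(1+e^w)$.

### 8.3 Discretization

Sample $\mathsf J$ whenever it has moved by $h$ in $\mathcal V$ or time $h$ has elapsed, ending at time $1$. For small $h$, the sampled martingale satisfies (i).

As $h\to0$, the sum of squared sampled increments of each relevant $\pi^i$ converges in probability to its quadratic variation, which is at most $8$. The Lipschitz property from Section 8.2 then gives $\sup_w\sum_kI_k(w)^2\le C_0/2$ with probability tending to one, after enlarging $C_0$. Fix a small $h$. Take $L$ so large that the $L$th sampling time equals $1$ with probability as close to one as required.

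Using successive conditional laws, represent the first $L$ samples as functions $J_k(\theta_1,\dots,\theta_k)$ of the independent uniform variables $2\operatorname{dist}(\theta_i,\mathbb Z)$. Then convolve in every $\theta_i$ with an even approximate identity.

The convolution preserves evenness, the martingale property, membership in $\mathcal K$, and the bound $\|J_k-J_{k-1}\|_{\mathcal V}\le h$. Hence (i) persists. The convolved functions converge in measure, so (ii) holds for a sufficiently narrow kernel. □

## 9 Step IV: Realization by a gradient flow

We now prove Theorem 4.2. We assume that $c\le1$ and that $d$ is large. Take the cascade with $\iota=d^{-2}e^{-n}$, and let $\bar Y_t(y)$ be the flow of $\bar v=b+\nabla\bar u$.

Put $\bar w(t):=n(4t^2-1)$, and define $a(t)$ and $w(t,y)$ by
$$a(t):=\log\frac{1+e^{\bar w(t)}}{1+e^{-n}},\qquad\log\frac{1+e^{w(t,y)}}{1+e^{-n}}=a(t)+\int_0^t\bar r(\bar Y_s(y),s)\,\mathrm ds. \tag{9.1}$$
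For $t\le\frac12$ we have $w=\bar w$. For $t\ge\frac12$ we have $a'+\bar r\in[n,9n]$, so $w$ is well defined and nonnegative. It follows that
$$w\in[-n,9n],\qquad0\le\dot w\le18n,\qquad w(0,y)=-n,\qquad\dot w(0,y)=0 .$$
We will arrange that $\Delta\Phi\approx-\partial_t\log(1+e^w)$ along most trajectories. This cancels $a'+\bar r$.

### 9.1 Prescribed Hessians

Given directions $\mathsf e_1,\dots,\mathsf e_L\in\{\pm1\}^d$, we define symmetric matrices $A_k(t,y,\theta_1,\dots,\theta_k)$ recursively, starting from $A_0=0$. Let
$$\dot\xi_k=-\big(\nabla\bar v(\bar Y_t(y),t)+A_{k-1}\big)^{\!\top}\xi_k,\qquad\xi_k(0)=\mathsf e_k,\qquad\Pi_k:=\frac{\xi_k\xi_k^\top}{|\xi_k|^2}. \tag{9.2}$$

Choose a smooth cutoff $\zeta_k(y,\theta_1,\dots,\theta_{k-1})\in[0,1]$, depending only on the earlier directions, such that

- $\zeta_k=1$ if $|y|\le d$ and $\sup_t\|A_{k-1}\|\le\eta/4$;
- $\zeta_k=0$ if $|y|\ge d+1$ or $\sup_t\|A_{k-1}\|\ge\eta/2$.

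With the cascade evaluated at $w(t,y)$, set
$$j_k:=1+\zeta_k\Big(\frac{J_k}{J_{k-1}}-1\Big),\qquad A_k:=A_{k-1}+(\partial_t\log j_k)\,\Pi_k. \tag{9.3}$$
Since $|\partial_t\log j_k|\le18n\iota\le\eta/4$, we always have $\|A_k\|\le3\eta/4$.

**Proposition 9.1 (Choice of directions).** *If $c=c(B,\eta)$ is small, the directions can be chosen so that*
$$\iint\!\int_0^1\big(\operatorname{tr}A_L+\partial_t\log(1+e^w)\big)^2\,\mathrm dt\,\mathrm d\theta\,\gamma(y)\,\mathrm dy\le\tfrac12e^{-n/2}. \tag{9.4}$$

*Proof.* Let $\mathbb P$ make all phases $\theta_k$ and directions $\mathsf e_k$ independent and uniform. Fix $y$ with $|y|\le d$, and put
$$\mathcal A_k(t):=\sum_{i\le k}I_i(w(t,y))\,\Pi_i(t).$$
Let $\Omega$ be the event in Proposition 8.1(ii). We claim that, for some $C_3=C_3(B)$,
$$\mathbb P\Big(\Omega\cap\Big\{\sup_{t,k}\|\mathcal A_k(t)\|>C_3/\sqrt d\Big\}\Big)\le e^{-n}. \tag{9.5}$$

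*A fixed time.* Write $w=w(t,y)$ and $\mathbb P^w:=J_L(w)\mathbb P$. Then $\mathbb P\le e^{10C_0n}\mathbb P^w$. Under $\mathbb P^w$, the directions remain uniform and independent of the phases. Also $F_k$ and $N_k:=\partial_w^2J_k/J_k$ are martingales bounded by $C_0$.

By (9.2), $\xi_k=U_k\mathsf e_k$, where $U_k$ depends only on earlier steps and $\|U_k^{\pm1}\|\le e^{2B+1}$. Fix a unit vector $x$ and put $g_k:=x^\top\Pi_kx\in[0,1]$. The fourth-moment bound for random signs gives $\mathbb E_{\mathsf e_k}g_k^2\le C/d^2$.

Take $\lambda=\pm d^{3/2}$, so that $|\lambda I_k|\le\frac12$. Then
$$\mathbb E_{\mathsf e_k}e^{\lambda I_kg_k}\le1+\lambda I_k\mathbb E_{\mathsf e_k}g_k+CdI_k^2\le\big(1+\lambda I_k\mathbb E_{\mathsf e_k}g_k\big)e^{2CdI_k^2}.$$
Hence $\exp(\lambda x^\top\mathcal A_kx-2Cd\sum_{i\le k}I_i^2)$ is a $\mathbb P^w$-supermartingale. The maximal inequality gives
$$\mathbb P^w\Big(\Omega\cap\Big\{\max_k|x^\top\mathcal A_kx|\ge C_2/\sqrt d\Big\}\Big)\le2e^{-(C_2-2CC_0)d}.$$

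Take a union bound over a $\frac14$-net of the sphere with at most $9^d$ points, and over a time grid of spacing at most $e^{-d}$ with at most $2e^d$ points. For large $C_2$, we obtain $\max_k\|\mathcal A_k\|\le2C_2/\sqrt d$ at all grid times on $\Omega$, except with $\mathbb P$-probability $e^{-d}$.

*Between grid times.* We have
$$\partial_t\mathcal A_k=\sum_{i\le k}\Big[\dot w\big(N_i-N_{i-1}-2F_{i-1}I_i-I_i^2\big)\Pi_i+I_i\,\partial_t\Pi_i\Big].$$
Given the directions, $\Pi_i$ and $\partial_t\Pi_i$ are predictable and have HS norm at most $C$. All terms except those containing $I_i^2$ are therefore transforms of bounded $\mathbb P^w$-martingales. Burkholder's inequality gives $\mathbb E^w(\sum_iI_i^2)^2\le C$.

By orthogonality and Doob's inequality, $\mathbb E^w\max_k\|\partial_t\mathcal A_k\|_{\rm HS}^2\le Cn^2$. Thus
$$\mathbb E\int_0^1\max_k\|\partial_t\mathcal A_k\|_{\rm HS}^2\,\mathrm dt\le Cn^2e^{10C_0n}.$$
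If some $\mathcal A_k$ varies by more than $d^{-1/2}$ within a grid interval, this integral exceeds $e^d/d$. That has probability at most $Cdn^2e^{10C_0n-d}$. Since $n\le\sqrt d$, claim (9.5) follows for large $d$.

*Conclusion.* Choose $c$ with $18cC_3\le\eta/4$. On $\Omega$, outside the event in (9.5), induction on $k$ gives $\zeta_k=1$ and $A_k=\dot w\mathcal A_k$. Then $\operatorname{tr}A_L=\dot wF_L(w)$, so the integrand in (9.4) is at most $(18n\iota)^2$.

The remaining cases, including $|y|>d$, have probability at most $4e^{-n}$. There the integrand is at most $(d+18n)^2$. The average over directions of the left side of (9.4) is thus at most $Cd^2e^{-n}\le\frac12e^{-n/2}$. □

### 9.2 One oscillating layer

**Lemma 9.2 (Moving laminate).** *Let $v$ be a smooth, uniformly Lipschitz field with flow $Y_t$, let $\mathsf e\ne0$, and put $\xi(t,y):=\nabla Y_t(y)^{-\top}\mathsf e$. Let $j(t,y,\vartheta)>0$ be smooth, and even and $1$-periodic in $\vartheta$ with mean one. Assume that $j=1$ for $y$ outside a compact set, and that $j=1$ and $\partial_tj=0$ at $t=0$.*

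*Then there are smooth compactly supported potentials $\phi^\epsilon$, vanishing at $t=0$, with the following properties. If $Y^\epsilon$ is the flow of $v+\nabla\phi^\epsilon$, then*
$$\phi^\epsilon,\quad\nabla\phi^\epsilon,\quad\partial_t\phi^\epsilon,\quad(\partial_t+v\cdot\nabla)\nabla\phi^\epsilon,\quad Y^\epsilon-Y$$
*are uniformly $O(\epsilon)$, and uniformly in $(t,y)$,*
$$\nabla^2\phi^\epsilon(Y_t^\epsilon(y),t)=(\partial_t\log j)\big(t,y,\mathsf e\cdot y/\epsilon\big)\,\frac{\xi\xi^\top}{|\xi|^2}+O(\epsilon). \tag{9.6}$$

*Proof.* The map $h(t,y,\vartheta):=\int_0^\vartheta j$ is an odd increasing diffeomorphism in $\vartheta$, with $h(\vartheta+1)=h(\vartheta)+1$. With primes denoting $\vartheta$-derivatives, define $\psi$ by
$$\psi'(t,y,h)=\partial_th,\qquad\psi(t,y,0)=0.$$
The function $\psi'$ is odd and periodic, so $\psi$ is periodic. Differentiating the definition gives $\psi''(t,y,h)=\partial_t\log j$.

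With $z=Y_t^{-1}(x)$, set
$$\phi^\epsilon(x,t):=\epsilon^2\,|\xi(t,z)|^{-2}\,\psi\big(t,z,\mathsf e\cdot z/\epsilon\big).$$
We have $\nabla_x(\mathsf e\cdot z)=\xi$ and $(\partial_t+v\cdot\nabla)z=0$. These identities give the first four $O(\epsilon)$ bounds, together with
$$\nabla\phi^\epsilon=\epsilon\,\psi'\frac{\xi}{|\xi|^2}+O(\epsilon^2),\qquad\nabla^2\phi^\epsilon=\psi''\frac{\xi\xi^\top}{|\xi|^2}+O(\epsilon).$$

Let $z_t:=Y_t^{-1}(Y_t^\epsilon(y))$. Then $\dot z_t=\nabla Y_t(z_t)^{-1}\nabla\phi^\epsilon=O(\epsilon)$, which bounds $Y^\epsilon-Y$. The phase $\vartheta_t:=\mathsf e\cdot z_t/\epsilon$ satisfies
$$\dot\vartheta_t=\xi\cdot\nabla\phi^\epsilon/\epsilon=\psi'(t,y,\vartheta_t)+O(\epsilon).$$
By Grönwall's inequality, $\vartheta_t=h(t,y,\vartheta_0)+O(\epsilon)$. This proves (9.6). □

### 9.3 Proof of Theorem 4.2

Fix the cascade, the directions and the cutoffs. Below, $C'$ and the implied constants may depend on these data and on $(b,\bar u)$, but not on the scales $\epsilon_k$.

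Let $\tau>0$ be a small tolerance. We construct $\Phi_k=\phi_1+\dots+\phi_k$ inductively. Let $Y^k$ be the flow of $v_k:=\bar v+\nabla\Phi_k$, and put $\theta_k(y):=\mathsf e_k\cdot y/\epsilon_k$. To obtain $\phi_k$, apply Lemma 9.2 to $v_{k-1}$, the direction $\mathsf e_k$, and
$$j=j_k\big(t,y,\theta_1(y),\dots,\theta_{k-1}(y),\vartheta\big).$$
Choose $\epsilon_k\le\tau\epsilon_{k-1}$, with $\epsilon_0=1$, so small that all errors in the lemma are at most $\tau$. Require also that $\nabla^2\Phi_{k-1}$ differs by at most $\tau$ between $Y^k_t(y)$ and $Y^{k-1}_t(y)$.

Let
$$\mathrm{err}_k:=\sup_{t,y}\big\|\nabla^2\Phi_k(Y_t^k(y),t)-A_k(t,y,\theta(y))\big\|.$$
The covector in Lemma 9.2 solves (9.2) with an error $O(\mathrm{err}_{k-1}+\tau)$ in the coefficient matrix. Hence $\mathrm{err}_k\le C'(\mathrm{err}_{k-1}+\tau)$, and every $\mathrm{err}_k$ is $O(\tau)$.

Put $\Phi:=\Phi_L$. At each time it is supported in $\bar Y_t(\{|y|\le d+1\})$, and it vanishes at $t=0$. The quantities $\Phi$, $\nabla\Phi$ and $\partial_t\Phi$ are $O(\tau)$, and $\|\nabla^2\Phi\|\le\eta$ for small $\tau$.

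Each $\nabla^2\phi_k$ is bounded independently of the scales, so
$$\partial_t\nabla\Phi=-\sum_k\nabla^2\phi_k\,v_{k-1}+O(\tau)=-\nabla^2\Phi\,\bar v+O(\tau).$$
Therefore $u=\bar u+a+\Phi$ satisfies Assumption 3.1 with constant $4B$.

Its residual is
$$r=\bar r+a'+\Delta\Phi+\partial_t\Phi+(\bar v+\nabla\bar u+\nabla\Phi)\cdot\nabla\Phi .$$
By (9.1), uniformly in $(t,y)$,
$$r(Y^L_t(y),t)=\partial_t\log(1+e^{w})+\operatorname{tr}A_L(t,y,\theta(y))+O(\tau).$$

As $\tau\to0$, every nontrivial integer combination of the frequencies $\mathsf e_k/\epsilon_k$ tends to infinity. By the Riemann–Lebesgue lemma, the law of $(y,\theta(y))$ with $y\sim\gamma$ converges weakly to the product of $\gamma$ and Lebesgue measure on $\mathbb T^L$.

The inner integral in (9.4) is bounded and continuous in $(y,\theta)$. Hence $R(u)$ converges to the left side of (9.4), and a small $\tau$ gives (4.3). □

### 9.4 Proof of Corollary 4.3

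Choose $f\in C_c^\infty(\mathbb R)$ whose derivative has mean $1$ under $\mathcal N(0,1)$. Choose a smooth $\kappa\ge0$ on $[0,1]$ that vanishes on $[0,\frac12]$ but not identically. Take $n$ from Theorem 4.2 with $B=2$ and $\eta=\frac14$, and set
$$\bar u(x,t):=\log\gamma(x)+\alpha\,\kappa(t)\sum_{i\le n}f(x_i).$$
For a small absolute $\alpha>0$, Assumption 3.1 holds with $B=2$, and $\|\nabla^2\bar u+\mathrm{Id}\|\le\frac14$. Each perturbed coordinate contributes at most $1$ to $|\bar r|$, so Theorem 4.2 applies.

Under $\bar u$ the coordinates evolve independently. In a perturbed coordinate, the ODE drift is $\alpha\kappa f'$ and the SDE drift is $-x+2\alpha\kappa f'$. The means at time $1$ therefore differ by
$$\alpha\int_{1/2}^1\big(2e^{t-1}-1\big)\kappa(t)\,\mathrm dt+O(\alpha^2).$$
Since $2e^{-1/2}>1$, this is a positive constant $c_1$ for small fixed $\alpha$. Thus the $W_2$ gap is at least $c_1\sqrt{\lfloor n\rfloor}$.

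Each coordinate is a Gaussian variable plus a bounded one. So under either sampler, the average of the perturbed coordinates is within $c_1/4$ of its mean, except with probability $2e^{-c_2n}$.

Finally, replace $\bar u$ by the model $u$ of Theorem 4.2. Under synchronous coupling, each sampler moves by at most $C\varepsilon$. Both separations persist for small $\varepsilon$, and $R(u)\le e^{-n/2}$. □

## A Mean oscillation under local measures

*Proof of Lemma 3.3.* Write $\nu\propto e^{-V}$ with $V=|x-z|^2/(2\sigma)-u$. Then
$$\frac1{2\sigma}\mathrm{Id}\preceq\nabla^2V\preceq\frac3{2\sigma}\mathrm{Id}.$$
By the Brascamp–Lieb inequality, the Poincaré constant is at most $2\sigma\le1$.

Put $\tilde v:=v-\nu(v)$. Integration by parts and the Poincaré inequality give
$$\nu(|\nabla V|^2)=\nu(\Delta V)\le\frac{3d}{2\sigma},\qquad\nu(|\tilde v|^2)\le C\sigma d .$$
Since $x-z=\sigma(\nabla V+\nabla u)$, we obtain $\nu(|x-z|^2)\le C\nu(\ell^2)$.

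Now decompose
$$r=\mathcal Du+\big(\nabla\!\cdot\tilde v-\tilde v\cdot\nabla V\big)+\tilde v\cdot\nabla V .$$
By (3.1), $|\nabla\mathcal Du|\le C\ell$, so the first term has variance at most $C\nu(\ell^2)$. For the second term, two integrations by parts give
$$\nu\big((\nabla\!\cdot\tilde v-\tilde v\cdot\nabla V)^2\big)=\nu\big(\operatorname{tr}[(\nabla v)^2]\big)+\nu\big(\tilde v^\top\nabla^2V\,\tilde v\big)\le Cd .$$
This identity extends from compactly supported fields to Lipschitz ones by cutoff. For the third term, the Poincaré inequality gives
$$\operatorname{Var}_\nu(\tilde v\cdot\nabla V)\le C\sigma\big(\nu(|\nabla V|^2)+\sigma^{-2}\nu(|\tilde v|^2)\big)\le Cd .$$
Since $\ell^2\ge d$, (3.2) follows. □
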